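# Realizable Collaborative PAC Learning in High Dimension: Constant Overhead for Boxes, Logarithmic Overhead for Halfspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Haghtalab, Procaccia, and Qiao showed that $k$ players can learn a common target from a class of VC dimension $d\ge k$ with only logarithmically more samples than one player needs. We show that, in the realizable setting, the necessity of this logarithm depends on the class. For axis-aligned boxes, and for every 2-refutable class, we give an algorithm that uses $O((d+k\ln(k/\delta))/\epsilon)$ samples. This is optimal when $d>k$. At constant confidence and for $d\ge k\ln k$, it is within a constant factor of the cost of a single player. In contrast, we prove that halfspaces in $\mathbb R^d$ require $\Omega(d\ln(k)/\epsilon)$ samples for all large $d\ge k$, even if each player may receive its own improper classifier.

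## 1 Introduction

Suppose that $k$ laboratories want to learn the same diagnostic rule, and each needs the result to be accurate on its own patients. A coordinator may request labeled examples from any laboratory at any time. Blum et al. [1] formalized this task as *collaborative PAC learning*. They measured an algorithm by its *overhead*, the ratio between its total sample size and the sample size needed for one player.

Their personalized algorithm trains on a mixture of the players, tests the result, and repeats with the players that remain unsatisfied. Each round costs as much as solving one learning problem, and there are $O(\ln k)$ rounds. The resulting bound contains the term $d\ln(k)/\epsilon$, where $d$ is the VC dimension. Their lower bound is $\Omega(k\ln(k/\delta)/\epsilon)$, and it comes from requiring all $k$ players to succeed at once. These terms agree when $d=\Theta(k)$ and $\delta$ is constant. When $d\ge k\ln k$, the overhead could lie anywhere between $1$ and $\ln k$.

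We show that each end of this range is the right answer for a standard hypothesis class.

### 1.1 Overview of Results

All of our results concern the realizable setting. The table gives the optimal sample complexity for $2\le k<d$, $d\ge10^4$, $\epsilon\le0.01$, and $\delta=0.01$. Each entry holds in both the personalized and the centralized setting.

| Class of VC dimension $d$ | Sample complexity | Overhead if $d\ge k\ln k$ |
|---|---|---|
| Axis-aligned boxes | $\Theta((d+k\ln k)/\epsilon)$ | $\Theta(1)$ |
| 2-refutable classes, such as monotone classifiers on a poset | $\Theta((d+k\ln k)/\epsilon)$ | $\Theta(1)$ |
| Homogeneous halfspaces | $\Theta(d\ln(k)/\epsilon)$ | $\Theta(\ln k)$ |

Our main result is the upper bound in the first two rows (Section 3). It shows that, for these classes, the lower bound of [1] and the single-player bound together account for the entire cost. The algorithm reweights the players after every training example. A player on which the learner is making progress loses weight long before it would pass an accuracy test. The analysis needs only one property of the class: an unresolved example must, on average, help measurably with another one from the same distribution. For boxes, the algorithm runs in polynomial time and returns a single box.

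Section 4 shows that this improvement cannot extend to halfspaces. There, progress can be hidden until $\Omega(d)$ examples have been drawn, and one halfspace can hide it $\Omega(\ln k)$ times in succession.

### 1.2 Related Work

Chen, Zhang, and Zhou [2] and Nguyen and Zakynthinou [3] used multiplicative weights to obtain logarithmic overhead in the centralized setting. To our knowledge, the bound $O((d+k)\ln(k/\delta)/\epsilon)$ of [2] was the best available for the classes above. The factor $\ln k$ can be avoided if VC dimension is replaced by Littlestone dimension [4, 5]. That does not help for boxes, whose Littlestone dimension is infinite already on the line.

Chen et al. [2] also state a worst-case lower bound of $\Omega(\max\{d\ln k,k\ln d\}/\epsilon)$. For $d>k$, the construction they describe gives each player a separate problem of dimension $\Theta(d/k)$. Such an instance can be learned player by player with $O((d+k\ln k)/\epsilon)$ samples, so we do not rely on this statement. Awasthi, Haghtalab, and Zhao [5, Problem 2] later listed the necessity of $d\ln k$ as open. Theorem 4.1 establishes it for realizable halfspaces.

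Our algorithm combines exponential weights on players [2, 3] with the closure algorithm [6]. Sampling the worst-off group at each step appears in [7]. Interleaving small greedy steps with weight updates is familiar from submodular optimization [8]. The notion of a 2-refutable class is from Deng and Qiao [9].

Our lower bound gives the players hidden levels of difficulty, as Haghtalab, Montasser, and Qiao [10] do against algorithms with few rounds. We do not restrict adaptivity. Comparing Wishart matrices to hide a hyperplane is a known technique [11, 12], and Chen et al. [13] proved that testing halfspaces from samples is as hard as learning them. A single level of our construction expresses the same phenomenon, and we claim no novelty for it. The additional step is to nest the levels so that their costs add.

## 2 Model

Let $\mathcal F$ be a class of binary functions on $\mathcal X$ with VC dimension $d$. There are $k$ players with unknown distributions $D_1,\dots,D_k$, all labeled by one unknown $f^*\in\mathcal F$. We regard $D_i$ as a distribution over examples $z=(x,f^*(x))$. An algorithm adaptively chooses a player and receives a fresh example from that player's distribution.

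An algorithm *$(\epsilon,\delta)$-learns* $\mathcal F$ in the *personalized* setting if, with probability at least $1-\delta$, it returns classifiers $h_1,\dots,h_k$ with $\mathrm{err}_{D_i}(h_i)\le\epsilon$ for every $i$. In the *centralized* setting, these classifiers must coincide. They need not belong to $\mathcal F$. Sample complexity is the worst-case expected number of examples, including those used only for testing. We make the usual measurability assumptions.

Our upper bounds are centralized and our lower bounds are personalized, so each applies to both settings. We use three known results, valid for $d\ge2$ and $\epsilon,\delta\le0.01$.

- **(F1)** The optimal sample complexity for one player is $\Theta((d+\ln(1/\delta))/\epsilon)$ [14, 15].
- **(F2)** Every class can be learned in the centralized setting with $O((d+k)\ln(k/\delta)/\epsilon)$ samples [2].
- **(F3)** If $d>k$, personalized learning requires $\Omega(k\ln(k/\delta)/\epsilon)$ samples. This is [1, Theorem 4.1], whose instances use $k+1$ points and therefore embed in any such class.

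## 3 Sample Complexity Upper Bounds

We first give an algorithm for any class whose learner makes measurable progress from a single example. We then construct such learners.

### 3.1 Collaboration with a Steady Learner

For a finite sequence $S$ of examples, let $S+z$ denote $S$ with $z$ appended.

**Definition 3.1.** Let $K$ be a positive integer. A *$K$-steady learner* for $\mathcal F$ assigns to each $S$ a classifier $h_S$ and a *score* $\phi_S:\mathcal X\times\{0,1\}\to[0,1]$. Whenever all examples involved are labeled by one member of $\mathcal F$, the following conditions must hold.

1. $\phi_{S+z'}(z)\le\phi_S(z)$.
2. If $h_S$ misclassifies $z$, then $\phi_S(z)\ge1/2$.
3. For every distribution $Q$ over examples with $\phi_S>0$,
$$\mathbb E_{z,z'\sim Q}\big[\phi_S(z)-\phi_{S+z'}(z)\big]\ge\frac1K,$$
where $z$ and $z'$ are independent.

Write $p_i(S)=\mathbb E_{z\sim D_i}[\phi_S(z)]$. By the second condition, $\mathrm{err}_{D_i}(h_S)\le2p_i(S)$. Our algorithm halves an upper bound on $\max_i p_i(S)$ in each stage.

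> **Algorithm 1.**
> Set $S\leftarrow\emptyset$ and $R\leftarrow\lceil\log_2(2/\epsilon)\rceil$.
> For $r=1,\dots,R$, set $S\leftarrow\text{HALVE}(S,\,2^{-r},\,2^{r-R-1}\delta)$.
> Return $h_S$.
>
> **Procedure** HALVE$(S,\gamma,\delta')$.
> 1. Set $\Lambda\leftarrow\lceil200\ln(4k/\delta')\rceil$, $m\leftarrow\Lambda/\gamma$, and $T\leftarrow(96k\Lambda+3072K)/\gamma$.
> 2. For each player $i$, draw $m$ independent *probes* $(z,u)\sim D_i\times\mathrm{Unif}[0,1]$. A probe is *alive* as long as $u<\phi_S(z)$. Probes are never added to $S$.
> 3. Repeat $T$ times: let $N_i$ be the number of alive probes of player $i$, choose a player $i$ with probability proportional to $2^{N_i}$, and append a fresh example from $D_i$ to $S$.
> 4. Return $S$.

**Theorem 3.2.** *Suppose that $\mathcal F$ has a $K$-steady learner. For every $k\ge1$ and $\epsilon,\delta\in(0,1/2)$, Algorithm 1 $(\epsilon,\delta)$-learns $\mathcal F$ in the realizable centralized setting using*
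$$O\left(\frac{K+k\ln(k/\delta)}{\epsilon}\right)$$
*samples.*

The theorem follows from a guarantee for one stage.

**Lemma 3.3.** *If $p_i(S)\le2\gamma$ for all $i$, then with probability at least $1-\delta'$, the output $S'$ of* HALVE$(S,\gamma,\delta')$ *satisfies $p_i(S')\le\gamma$ for all $i$.*

The proof appears in Appendix A. It tracks the potential $\Phi=\sum_i2^{N_i}$, whose logarithm is initially of order $\Lambda$. One training example lowers the weighted average score by about $\gamma^2/K$. Since each player has $\Lambda/\gamma$ probes, this lowers $\ln\Phi$ by about $\gamma\Lambda/K$. The two factors of $\Lambda$ cancel, which is why $K$ is not multiplied by a logarithm.

The proof must address two complications. The same probes are reused throughout a stage, and one example may kill many probes of a single player.

*Proof of Theorem 3.2.* Initially every $p_i$ is at most $1$. The failure probabilities of the stages sum to less than $\delta$. Hence, by Lemma 3.3, with probability at least $1-\delta$ the final sequence satisfies $p_i(S)\le2^{-R}\le\epsilon/2$ for every $i$. All errors are then at most $\epsilon$.

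Each stage draws $km+T$ examples, so the total is
$$\sum_{r=1}^R O\Big(2^r\big(K+k\ln(k/\delta)+k(R-r+1)\big)\Big)=O\left(\frac{K+k\ln(k/\delta)}{\epsilon}\right).\qquad\square$$

### 3.2 Boxes and 2-Refutable Classes

Fix features $a_1,\dots,a_d:\mathcal X\to\mathbb R$. An *intersection of $d$ thresholds* labels $x$ positive exactly when $a_j(x)\le b_j$ for all $j$, where $b\in[-\infty,\infty]^d$. Boxes in $\mathbb R^q$ are obtained from the $2q$ features $\pm x_j$, and their VC dimension is $2q$.

**Lemma 3.4.** *Intersections of $d$ thresholds have an $11d$-steady learner whose classifiers belong to the class.*

The indicator of a mistake is not a suitable score here. A point may violate many constraints, and one example will rarely repair them all. The fraction of violated constraints is also unsuitable, because a mistake may violate just one. We use a bounded concave function of the number of violations.

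*Proof.* Let $b_j(S)$ be the largest value of $a_j$ on a positive example in $S$, or $-\infty$ if there is none. Let $h_S$ be the classifier with these thresholds. It has no false positives.

Give negative examples score $0$. For a positive example $z=(x,1)$, define
$$V(z)=\{j:a_j(x)>b_j(S)\},\qquad\phi_S(z)=g(|V(z)|),$$
where $g(0)=0$ and $g(s)=1-1/(2\sqrt s)$ for $s\ge1$. The first two conditions of Definition 3.1 are immediate. For every integer $s\ge1$, we also have
$$g(s)-g(s-1)\ge\tfrac14s^{-3/2}.\tag{1}$$

Let $z,z'\sim Q$ be as in the third condition. Denote their sets of violations by $V,V'$, and the sizes of these sets by $s,s'\ge1$. For each $j\in V\cap V'$, either appending $z'$ removes $j$ from $V$, or appending $z$ removes $j$ from $V'$. By (1) and symmetry, the expected decrease in score is at least
$$\frac18\,\mathbb E\left[\frac{|V\cap V'|}{\max(s,s')^{3/2}}\right]=\frac3{16}\int_1^\infty\mathbb E\big[|V\cap V'|\,\mathbf 1\{s\le u,\ s'\le u\}\big]\,u^{-5/2}\,du.\tag{2}$$

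Put $G(u)=\mathbb E[s\,\mathbf 1\{s\le u\}]$. By independence and Cauchy–Schwarz, the expectation inside the integral equals
$$\sum_{j=1}^d\Pr[j\in V,\ s\le u]^2\ \ge\ \frac{G(u)^2}d.$$
Moreover, $\int_1^\infty G(u)u^{-2}du=\mathbb E\big[s\int_s^\infty u^{-2}du\big]=1$. A second application of Cauchy–Schwarz gives
$$1\le\int_1^\infty G(u)^2u^{-5/2}du\cdot\int_1^\infty u^{-3/2}du=2\int_1^\infty G(u)^2u^{-5/2}du.$$
Thus (2) is at least $3/(32d)\ge1/(11d)$. $\square$

A class is *2-refutable* if every finite labeled sample that it cannot realize contains an unrealizable subsample of size at most two. The monotone classifiers on any partially ordered set form such a class, with VC dimension equal to the width of the order. The following lemma is proved in Appendix B.

**Lemma 3.5.** *Every 2-refutable class of VC dimension $d\ge1$ has a $2d$-steady learner.*

Combining these lemmas with Theorem 3.2, (F1), and (F3) gives the first two rows of the table.

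**Corollary 3.6.** *Let $\mathcal F$ be the class of axis-aligned boxes or a 2-refutable class, with VC dimension $d>k$. For $\epsilon,\delta\le0.01$, its optimal realizable sample complexity in both settings is*
$$\Theta\left(\frac{d+k\ln(k/\delta)}\epsilon\right).$$

## 4 Sample Complexity Lower Bound for Halfspaces

In this section the labels are $\pm1$. The homogeneous halfspace with normal $w$ labels $x$ positive if and only if $\langle w,x\rangle\ge0$.

**Theorem 4.1.** *Let $d\ge10^4$, $k\ge2$, $\epsilon\le1/8$, and $\delta\le0.1$. Every algorithm that $(\epsilon,\delta)$-learns homogeneous halfspaces in $\mathbb R^d$ in the realizable personalized setting has sample complexity*
$$\Omega\left(\frac{d\,\min\{d,\ln k\}}\epsilon\right).$$

**Hard instance distribution.** Set
$$n=\lfloor d/10^4\rfloor,\qquad L=\max\big\{1,\ \min\{\lfloor d/2\rfloor,\lfloor\log_{100}k\rfloor\}\big\}.$$
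For a small $\eta>0$, draw an instance as follows.

- **Subspaces.** Let $\theta_1,\dots,\theta_L$ be a uniformly random orthonormal sequence. Put $W_j=\{\theta_1,\dots,\theta_j\}^\perp$ and $W_0=\mathbb R^d$.
- **Levels.** Independently, each player $i$ receives a level $\ell_i\in[L]$ with $\Pr[\ell_i\ge j]=100^{-(j-1)}$ for $j\in[L]$.
- **Examples.** A player of level $j$ has the distribution $Q_j$ of $(g+\eta y\theta_j,\ y)$. Here $g$ is a standard Gaussian in $W_j$ and $y$ is an independent uniform sign.

We call this the *ideal instance*. Its labels are given by the sign of the first nonzero entry of $(\langle\theta_1,x\rangle,\dots,\langle\theta_L,x\rangle)$. We will approximate this rule by a halfspace.

Let $P_j$ be the distribution of a standard Gaussian in $W_j$ with an independent uniform label. The next lemma says that a learner who knows the first $j-1$ directions still cannot distinguish the remaining levels from noise.

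**Lemma 4.2.** *There is an $\eta>0$ for which the following holds. Fix $j\in[L]$ and $\theta_1,\dots,\theta_{j-1}$, and draw the remaining directions. For each $l\ge j$, draw a list of $M_l=\lfloor n4^{-(l-j)}\rfloor$ examples from $Q_l$. The joint distribution of these lists is within total variation distance $0.03$ of that of lists whose entries are all independent draws from $P_{j-1}$.*

Fix this $\eta$. The next two claims concern any algorithm that draws a bounded number of samples. Probabilities include the choice of the ideal instance. The lemma and both claims are proved in Appendix C.

**Claim 4.3.** *Fix $j\in[L]$. Consider the first $n$ samples drawn from players of level at least $j$, or all such samples if there are fewer. With probability at least $0.92$, at most $n/3$ of them come from players of level greater than $j$.*

**Claim 4.4.** *Suppose that, with probability at least $0.84$, the algorithm gives every player a classifier of error at most $0.13$. Then, with probability at least $0.44$, it draws at least $n$ samples from players of level $L$.*

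*Proof of Theorem 4.1.* We first reduce to $\epsilon=1/8$. Given an $(\epsilon,\delta)$-learner, answer each of its requests with a real example with probability $8\epsilon$, and with the example $(0,+1)$ otherwise. The simulated instance is realizable. The result is a $(1/8,\delta)$-learner whose expected sample size is multiplied by $8\epsilon$. It therefore suffices to rule out a $(1/8,0.1)$-learner $\mathcal A$ with sample complexity at most $nL/100$.

Stop $\mathcal A$, with arbitrary output, if it attempts to draw more than $nL/5$ samples. By Markov's inequality, this increases its failure probability by at most $0.05$.

For $\kappa\in(0,1)$, let $w=\sum_{l=1}^L\kappa^l\theta_l$. An example $(x,y)\sim Q_j$ satisfies
$$\kappa^{-j}\langle w,x\rangle=\eta y+\sum_{l>j}\kappa^{l-j}\langle\theta_l,g\rangle.$$
The last sum is a centered Gaussian of variance at most $\kappa^2/(1-\kappa^2)$. We can therefore choose $\kappa$ so that the halfspace with normal $w$ has error at most $\xi=0.005/(nL)$ on every $Q_j$.

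Relabeling the ideal instance by this halfspace gives a realizable instance. The runs of $\mathcal A$ on the two instances can be coupled to agree except with probability $\xi nL/5<0.01$. The error of any classifier differs between them by at most $\xi\le0.005$. Hence, on the ideal instance, $\mathcal A$ achieves error at most $0.13$ for all players with probability at least $1-0.1-0.05-0.01=0.84$.

Fix $j\in[L]$. The events in Claims 4.3 and 4.4 hold together with probability at least $0.36$. In that case $\mathcal A$ draws at least $n$ samples of level at least $j$, and at least $2n/3$ of the first $n$ have level exactly $j$. Summing over $j$, the expected number of samples is at least
$$L\cdot0.36\cdot\frac{2n}3=0.24\,nL.$$
This contradicts the cap of $nL/5$. $\square$

Together with (F2), the theorem gives the last row of the table.

**Corollary 4.5.** *For $d\ge10^4$, $2\le k\le d$, $\epsilon\le0.01$, and $\delta=0.01$, the optimal realizable sample complexity of homogeneous halfspaces in both settings is $\Theta(d\ln(k)/\epsilon)$.*

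## 5 Discussion

VC dimension determines the sample complexity of one player up to a constant factor. Corollaries 3.6 and 4.5 show that it does not do so for $k$ players, even among classes of infinite Littlestone dimension. An $O(d)$-steady learner is sufficient for constant overhead when $d\ge k\ln k$, but we do not have a characterization. In particular, we leave open the optimal overhead for unions of intervals, and for boxes in the non-realizable setting of [1, Appendix D].

## A Proof of Lemma 3.3

Let $S_t$ be the training sequence after $t$ iterations. Write $p_{i,t}=p_i(S_t)$, and let $N_{i,t}$ be the corresponding count of alive probes. Both quantities are non-increasing in $t$, and $p_{i,t}\le2\gamma$. Let $\mathcal H_t$ denote the history through time $t$. It consists of the chosen players, the training examples, and the indices of the probes that were alive at each time.

Our first claim justifies the reuse of the probes.

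**Claim A.1.** *Given $\mathcal H_t$ and the next chosen player and example, the new counts are independent, with*
$$N_{i,t+1}\sim\mathrm{Bin}(N_{i,t},\ p_{i,t+1}/p_{i,t}),$$
*where $0/0=0$. The history has the same distribution if each probe of player $i$ is replaced by an independent uniform variable $U\in[0,1]$ that is alive at time $t$ exactly when $U<p_{i,t}$.*

*Proof.* The sets $A_t=\{(z,u):u<\phi_{S_t}(z)\}$ are nested, and $A_t$ has measure $p_{i,t}$ under $D_i\times\mathrm{Unif}[0,1]$. We show by induction that, given $\mathcal H_t$, the alive probes are independent and have their original distributions conditioned on $A_t$.

This holds at $t=0$. Given $\mathcal H_t$, the next player and example are independent of the probes, and they determine $A_{t+1}$. Each alive probe of player $i$ therefore survives independently with probability $p_{i,t+1}/p_{i,t}$. Revealing the survivors conditions each of them, separately, on $A_{t+1}$. This completes the induction.

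The same argument applies to uniform variables and the nested intervals $[0,p_{i,t})$. The two processes thus have the same initial distribution and the same transition probabilities. $\square$

Define $\Phi_t=\sum_i2^{N_{i,t}}$ and $w_{i,t}=2^{N_{i,t}}/\Phi_t$. Call player $i$ *heavy* at time $t$ if $w_{i,t}\ge1/(2k)$. Heavy players have total weight at least $1/2$. Call time $t$ *active* if every heavy player has $N_{i,t}\ge\Lambda/2$ and $p_{i,t}\ge\gamma/2$. This event is determined by $\mathcal H_t$.

**Claim A.2.** *At an active time, $\mathbb E[\Phi_{t+1}\mid\mathcal H_t]\le(1-\rho)\Phi_t$, where*
$$\rho=\min\left\{\frac\gamma{32k},\ \frac{\gamma\Lambda}{1024K}\right\}.$$

*Proof.* We drop the subscript $t$ and write $H$ for the set of heavy players. Let $\Delta_i(z')=p_i(S)-p_i(S+z')\ge0$. If the next example is $z'$, then by Claim A.1 the term $2^{N_i}$ of a heavy player is multiplied in expectation by
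$$\left(1-\frac{\Delta_i(z')}{2p_i}\right)^{N_i}\le\exp\left(-\frac{m\Delta_i(z')}8\right).$$
Here we used $N_i\ge\Lambda/2$ and $p_i\le2\gamma$. The other terms do not increase.

The distribution of $z'$ dominates the measure $\mu=\sum_{i\in H}w_iD_i$. Since $1-e^{-a}\ge\frac12\min\{1,a\}$ for $a\ge0$, the expected relative decrease of $\Phi$ is at least
$$\frac12\int\sum_{i\in H}w_i\min\left\{1,\frac{m\Delta_i(z')}8\right\}\mu(dz').\tag{3}$$

Let $B$ be the set of examples $z'$ with $\Delta_i(z')\ge8/m$ for some $i\in H$. On $B$ the integrand is at least $1/(2k)$. So if $\mu(B)\ge\gamma/8$, then (3) is at least $\gamma/(32k)$.

Otherwise, let $\nu$ be the restriction of $\mu$ to $\{\phi_S>0\}\setminus B$. Because
$$\mu(\phi_S>0)\ge\sum_{i\in H}w_ip_i\ge\gamma/4,$$
the total mass of $\nu$ is at least $\gamma/8$. Outside $B$, every minimum in (3) equals its second argument. Decreases in score are nonnegative and $\mu\ge\nu$, so (3) is at least
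$$\frac m{16}\iint\big(\phi_S(z)-\phi_{S+z'}(z)\big)\,\nu(dz)\,\nu(dz')\ \ge\ \frac m{16}\cdot\frac{(\gamma/8)^2}K=\frac{\gamma\Lambda}{1024K}.$$
The inequality is the third condition of Definition 3.1, applied to the normalization of $\nu$. $\square$

We now prove the lemma, working with the uniform variables of Claim A.1. Let $\mathcal E$ be the event that all the times $0,\dots,T-1$ are active. Our choice of $T$ gives $\rho T\ge3\Lambda$, and
$$\mathbb E[\Phi_0]=\sum_i(1+p_{i,0})^m\le ke^{2\Lambda}.$$
Since $\Phi_T\ge1$, iterating Claim A.2 yields
$$\Pr[\mathcal E]\le\mathbb E[\Phi_T\mathbf 1_{\mathcal E}]\le e^{-\rho T}\,\mathbb E[\Phi_0]\le ke^{-\Lambda}\le\delta'/2.$$

Let $\mathcal G$ be the event that every player has at least $0.9\Lambda$ uniform variables below $\gamma$ and at most $0.6\Lambda$ below $\gamma/2$. These counts have means $\Lambda$ and $\Lambda/2$. By Chernoff bounds,
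$$\Pr[\neg\mathcal G]\le k\big(e^{-\Lambda/200}+e^{-\Lambda/150}\big)\le\delta'/2.$$

Suppose that $\mathcal G$ holds and $p_{i^*,T}>\gamma$ for some player $i^*$. Then $N_{i^*,t}\ge0.9\Lambda$ at every time $t$. Every heavy player $i$ consequently satisfies
$$N_{i,t}\ge0.9\Lambda-\log_2(2k)>0.6\Lambda.$$
Under $\mathcal G$, this forces $p_{i,t}>\gamma/2$. Hence every time is active.

The procedure can therefore fail only on $\mathcal E\cup\neg\mathcal G$, which has probability at most $\delta'$. $\square$

## B Proof of Lemma 3.5

Fix any $f_0\in\mathcal F$. Say that an example $(x',y')$ *corrects* a point $x$ if every $f\in\mathcal F$ with $f(x')=y'$ has $f(x)\ne f_0(x)$. Let $h_S$ differ from $f_0$ exactly on the points corrected by some example in $S$. Let $\phi_S$ be the indicator that $h_S$ makes a mistake.

The target agrees with every correction. So the set of mistakes only shrinks, and the first two conditions of Definition 3.1 hold.

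Consider two misclassified examples $(x,y)$ and $(x',y')$. The functions $f^*$ and $f_0$ disagree at both points. Call the examples *adjacent* if one of them corrects the point of the other. In particular, identical examples are adjacent.

If the examples are not adjacent, some member of $\mathcal F$ agrees with $f^*$ at $x'$ and with $f_0$ at $x$, and another does the reverse. Together with $f^*$ and $f_0$, these functions shatter $\{x,x'\}$. By 2-refutability, a set of two or more points whose pairs are all shattered is itself shattered. Hence any $d+1$ misclassified examples include an adjacent pair.

Draw $N$ independent examples from a distribution $Q$ over mistakes. Their adjacency graph has independence number at most $d$, so by Turán's theorem it has at least $N(N/d-1)/2$ edges. Taking expectations and letting $N\to\infty$ shows that two independent draws are adjacent with probability at least $1/d$. By symmetry, the second corrects the first with probability at least $1/(2d)$. In that case the score of the first drops from $1$ to $0$. $\square$

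## C Deferred Lower Bound Proofs

### C.1 Proof of Lemma 4.2

Let $\mathcal W(M,r)$ be the distribution of the Gram matrix of $M$ independent standard Gaussians in $\mathbb R^r$. We first show that, for $M\le d/4$ and $r\ge d/2$,
$$\mathrm{TV}\big(\mathcal W(M,r),\mathcal W(M,r+1)\big)\le\sqrt{M/d}.\tag{4}$$

By the Bartlett decomposition, the Gram matrix is distributed as $AA^\top$, where $A$ is lower triangular with independent entries. The entries below the diagonal are standard Gaussians, and $A_{aa}^2\sim\chi^2_{r-a+1}$. Only the diagonal depends on $r$.

Let $\psi=(\ln\Gamma)'$. For $v\ge d/4$, Taylor's theorem gives
$$\mathrm{KL}(\chi^2_v\,\|\,\chi^2_{v+1})=\ln\Gamma\!\left(\tfrac{v+1}2\right)-\ln\Gamma\!\left(\tfrac v2\right)-\tfrac12\psi\!\left(\tfrac v2\right)\le\tfrac18\psi'\!\left(\tfrac v2\right)\le\frac1{2v}\le\frac2d.$$
We used that $\psi'$ is decreasing and that $\psi'(a)\le2/a$ for $a\ge1$. Summing over the diagonal and applying Pinsker's inequality proves (4).

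Next, define hybrids $\mathsf H_{j-1},\dots,\mathsf H_L$. In $\mathsf H_l$, we draw the directions, generate the lists of levels at most $l$ as in the lemma, and fill the remaining lists with independent draws from $P_l$. The lemma compares $\mathsf H_L$ with $\mathsf H_{j-1}$.

To compare $\mathsf H_{l-1}$ and $\mathsf H_l$, condition on $\theta_1,\dots,\theta_{l-1}$, the lists of levels below $l$, and all labels. These have the same joint distribution in both hybrids. The number of remaining points is
$$M=\sum_{l'\ge l}M_{l'}\le\tfrac43\,n\,4^{-(l-j)}\le d/4.$$
If $M=0$, the hybrids coincide. Otherwise, in $\mathsf H_{l-1}$ the points are independent standard Gaussians in $W_{l-1}$. In $\mathsf H_l$ they are $g_a+\eta u_a\theta_l$ for $a\in[M]$. Here $\theta_l$ is a uniform unit vector in $W_{l-1}$, the $g_a$ are independent standard Gaussians in $W_l$, and $u\in\{0,\pm1\}^M$ is fixed by the labels.

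Both distributions are invariant under orthogonal transformations of $W_{l-1}$. Each can therefore be generated from its Gram matrix by the same procedure: choose points with that Gram matrix and apply a uniformly random orthogonal transformation. So it suffices to compare the Gram matrices.

With $r=d-l\ge d/2$, their distributions are $\mathcal W(M,r+1)$ and the translate of $\mathcal W(M,r)$ by $\eta^2uu^\top$. Since $r\ge M$, the distribution $\mathcal W(M,r)$ has a density on the symmetric matrices. Translation is continuous in $L^1$, so the effect of this shift on total variation tends to $0$ with $\eta$. The convergence is uniform over the finitely many choices of $j$, $l$, and $u$.

Summing (4) over the hybrids bounds the total distance by
$$\sum_{s\ge0}2^{-s}\sqrt{\frac{4n}{3d}}+o(1)\le0.024+o(1)\qquad(\eta\to0).$$
This is at most $0.03$ for small enough $\eta$. $\square$

### C.2 Proofs of Claims 4.3 and 4.4

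*Proof of Claim 4.3.* Condition on $\theta_1,\dots,\theta_{j-1}$, on the set of players of level below $j$, and on their levels. Requests to these players can now be answered without any further information about the instance. Each remaining player has level at least $j+s$ with probability at most $100^{-s}$.

Generate the lists of Lemma 4.2 in advance, independently of the remaining levels. Answer each request to a player of level $l\ge j$ with the next unused entry of list $l$. End the simulation when $n$ such requests have been answered, when the algorithm halts, or when it requests an entry from an exhausted list. Call the last outcome an *overflow*.

Until it ends, this simulation has the distribution of the true run. List $j$ has $n$ entries and cannot overflow. Since $\sum_{l>j}M_l\le n/3$, it suffices to bound the probability of an overflow by $0.08$.

Replace all list entries by independent draws from $P_{j-1}$. By Lemma 4.2, this changes the overflow probability by at most $0.03$. In the new experiment, extend the lists with further independent draws and let the simulation continue past any overflow. Every request to a remaining player now receives a fresh draw from $P_{j-1}$, whatever that player's level. The sequence of requests is thus independent of the remaining levels.

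It follows that level $j+s$ receives at most $n100^{-s}$ of these requests in expectation. Its original list overflows only if it receives more than $n4^{-s}$. By Markov's inequality and a union bound, the overflow probability in the true run is at most
$$0.03+\sum_{s\ge1}(0.04)^s<0.08.\qquad\square$$

*Proof of Claim 4.4.* A player of level $L$ exists with probability at least $1-e^{-100}$. This is immediate if $L=1$, and otherwise follows from $k\,100^{-(L-1)}\ge100$.

Apply Lemma 4.2 with $j=L$, so that there is a single list of $n$ examples. Use this list to answer requests to players of level $L$. Let $\mathcal B$ be the event that such a player exists and the algorithm halts after using at most $n-1$ entries. Let $\mathcal M$ be the event that $\mathcal B$ holds and the classifier assigned to the first player of level $L$ misclassifies the $n$th entry. Put $q=\Pr[\mathcal B]$.

On $\mathcal B$, the last entry is a fresh draw from $Q_L$, given the instance and the run. The assumption of the claim therefore gives
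$$\Pr[\mathcal M]\le0.13q+0.16.$$

If the list is instead drawn from $P_{L-1}$, the last label is an independent uniform sign. In that experiment, the probability of $\mathcal M$ is exactly half the probability of $\mathcal B$. Applying Lemma 4.2 to both events yields
$$\Pr[\mathcal M]\ge\frac{q-0.03}2-0.03.$$

The two inequalities imply $q\le0.205/0.37<0.555$. Hence the algorithm draws at least $n$ samples of level $L$ with probability at least $1-e^{-100}-q\ge0.44$. $\square$
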